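# A Direct Proof of Invariance for Data-Driven Command Governor Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Kashani and Danielson on data-driven invariant sets. For Lipschitz dynamics and basis functions, an admissible equilibrium, and noise-free samples of known density, their theorem states that a tightened semi-definite program produces a constraint admissible positive invariant set. The original proof recovers a model-based Lyapunov inequality from the data and then applies a separate model-based result. We bypass both steps. The set is a sub-level set of a scalar Lipschitz function, in terms of which the tightening completes a square, and invariance follows from one chain of scalar inequalities. The constants are unchanged, and the equilibrium may be replaced by any admissible point. We also prove the companion feasibility result by compactness when the model-based drift is positive, and show by example that it can fail for zero drift.

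## 1 Introduction

A command governor protects a closed-loop system by passing on only those commands for which the state lies in a constraint admissible positive invariant (PI) set. When the system is unmodeled, this set must be certified from finitely many observed transitions. The safety of the governor then rests on the step from the sampled states to all the others.

Kashani and Danielson [1] compute such sets by a semi-definite program (SDP) in which each sampled constraint is tightened by its own margin. Their main result [1, Theorem 1] is that the computed set is admissible and PI. The proof has two layers. The first shows that a model-based program yields admissible PI sets [1, Proposition 2]. The second shows that the data-driven solution is feasible for that program. It expands a quadratic form about a lifted sample and about its successor, bounds the cross terms, and takes a weighted sum of the two estimates. We know of no other proof of this theorem.

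Using Lipschitz continuity to extend sampled inequalities is standard, both for Lyapunov and barrier functions (e.g. [2], [3]) and for outer approximations of invariant sets [4]. Two later works are closest to our argument. Strong et al. [5, Lemmas 5 and 6] use the triangle inequality for a Minkowski function to keep a ball around each sampled successor inside a convex set. Mulagaleti and Del Prete [6, Proposition 2] observe that invariance can be certified without recovering the decay rate used in synthesis. We use both ideas, although neither work treats the sample-dependent margin of [1].

This paper proves the theorem in a single layer. We work with the square root of the quadratic part of the Lyapunov-like function. The observation we add is that the margin of [1] then splits into two pieces. One completes the square of the worst-case successor value, and the other cancels the error made when the nearest sample lies outside the set. No model-based program or expansion of a quadratic form is needed, and our proofs rely on no cited result.

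#### Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite, and $P^{1/2}$ is the symmetric square root of $P\succeq0$. A set $\mathcal O$ is PI for $x^+=f(x)$ if $f(\mathcal O)\subseteq\mathcal O$.

## 2 Invariant set synthesis problem

We recall the setting of [1]. Consider the system $x^+=f(x,r)$ with state $x\in\mathbb R^n$, command $r$, and constraint set $\mathcal X=\{x: g(x)\le1\}$. One set is computed for each constant command $\bar r$, so we fix $\bar r$ and write $f(x)=f(x,\bar r)$. The data are trajectories $\{x^j_t\}_{t=0}^T$, $j=1,\dots,N_T$. They provide sample pairs $(x_k,x_k^+)$ with $x_k^+=f(x_k)$, $k=1,\dots,N_s$.

**Assumption 1** (System assumptions)

(a) The state is measured exactly, while $f$ is unknown.

(b) The system is asymptotically input-to-state stable, with equilibrium $x_\infty$ for the command $\bar r$.

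(c) The map $f$ has a known Lipschitz constant $L_f$.

### 2.1 Candidate PI sets

Let $\phi:\mathbb R^n\to\mathbb R^{N_\phi}$ be a vector of basis functions with Lipschitz constant $L_\phi$. Let $c$ be any vector satisfying

$$c^\top\phi(x)\ge g(x)\quad\forall x, \tag{1}$$

so that $\hat{\mathcal X}=\{x: c^\top\phi(x)\le1\}\subseteq\mathcal X$. In [1], $c$ solves a linear program whose constraint is (1). For a center $z$, define

$$\varphi(x)=\phi(x)-\phi(z),\qquad \rho=1-c^\top\phi(z).$$

The Lyapunov-like function and the candidate set are

$$V(x)=\varphi(x)^\top P\varphi(x)+2c^\top\phi(z)-\big(c^\top\phi(z)\big)^2,\qquad \mathcal O=\{x: V(x)\le1\}. \tag{2}$$

### 2.2 Data-driven program

The samples have *density* $\delta$ if every $x\in\hat{\mathcal X}$ satisfies $\|x-x_k\|\le\delta$ for some $k$. This holds, in particular, if their Hausdorff distance from $\mathcal X$ is at most $\delta$. Fix $\gamma\in[0,1]$ and a drift $\beta\ge0$, and let

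$$\begin{aligned}
\psi(x)&=\varphi(f(x))\varphi(f(x))^\top-(1-\gamma)\varphi(x)\varphi(x)^\top,\\
\epsilon(x)&=2L_\phi\delta\big(L_f\|\varphi(f(x))\|+\|\varphi(x)\|\big)+(L_\phi L_f\delta)^2 .
\end{aligned} \tag{3}$$

At a sample, both quantities are computable from the data. Given margins $\epsilon_k\ge\epsilon(x_k)$, the SDP of [1] minimizes a linear cost in $P$ subject to

$$\langle P,\psi(x_k)\rangle\le\gamma\rho^2-\beta-\lambda\epsilon_k,\qquad k=1,\dots,N_s, \tag{4a}$$

$$cc^\top\preceq P\preceq\lambda I. \tag{4b}$$

The scalar $\lambda$ may be fixed or optimized. The cost plays no role below.

## 3 Data-driven invariance

In this section, we first prove that every solution of (4) gives an admissible PI set. We then show when a solution exists.

### 3.1 Admissibility and invariance of the sets

The following theorem contains [1, Theorem 1], which is the case where $z=x_\infty$ and $c$ and $P$ are optimal.

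**Theorem 1.** *Let Assumption 1(a),(c) hold and let the samples have density $\delta$. Let $c$ satisfy (1), let $z\in\hat{\mathcal X}$, and let $(P,\lambda)$ satisfy (4). Then the set (2) satisfies (i) $\mathcal O\subseteq\hat{\mathcal X}\subseteq\mathcal X$ and (ii) $f(\mathcal O)\subseteq\mathcal O$.*

**Proof.** Let $p(x)=\|P^{1/2}\varphi(x)\|$. Since $V=p^2+1-\rho^2$ and $\rho\ge0$, we have $\mathcal O=\{x: p(x)\le\rho\}$. By (4b),

$$c^\top v\le\|P^{1/2}v\|\le\sqrt\lambda\,\|v\|\quad\forall v. \tag{5}$$

Let $x\in\mathcal O$. Then $c^\top\varphi(x)\le p(x)\le\rho$, that is, $c^\top\phi(x)\le1$. This proves (i).

By (i), some sample $x_k$ lies within $\delta$ of $x$. Put $a=p(x_k)$, $b=p(x_k^+)$ and $d=\sqrt\lambda L_\phi\delta$. By (5) and the triangle inequality, $p$ has Lipschitz constant $\sqrt\lambda L_\phi$. Hence

$$a\le p(x)+d\le\rho+d,\qquad p(f(x))\le b+L_fd. \tag{6}$$

Now

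$$(b+L_fd)^2+2ad\;\le\; b^2+\lambda\epsilon_k\;\le\;(1-\gamma)a^2+\gamma\rho^2\;\le\;\rho^2+2ad. \tag{7}$$

The first inequality holds because (3) and (5) give $\lambda\epsilon_k\ge2d(L_fb+a)+(L_fd)^2$. The second is (4a) with $\beta\ge0$ dropped. The third holds because $a^2\le\rho^2+2a(a-\rho)\le\rho^2+2ad$.

Cancelling $2ad$ in (7) gives $b+L_fd\le\rho$. Thus $p(f(x))\le\rho$ by (6), which proves (ii). $\blacksquare$

The proof uses neither stability nor $f(z)=z$. Hence an error in the estimated equilibrium cannot destroy invariance, provided that the estimate lies in $\hat{\mathcal X}$ and (4) holds.

We note that nothing is lost by avoiding the model-based program. For any $x\in\hat{\mathcal X}$ and a sample within $\delta$ of it, the bound $a\le p(x)+d$ gives $a^2\le p(x)^2+2ad$. Using this in the last step of (7), and keeping $\beta$, yields $V(f(x))\le(1-\gamma)V(x)+\gamma-\beta$. This is the inequality through which the proof in [1] passes.

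### 3.2 Feasibility of the program

The companion result [1, Theorem 2] derives feasibility of (4) from the model-based condition

$$P\succeq cc^\top,\qquad\langle P,\psi(x)\rangle\le\gamma\rho^2-\beta_M\quad\forall x\in\hat{\mathcal X},\qquad\text{with } z=x_\infty. \tag{8}$$

In the data-driven program, the equilibrium is replaced by the average

$$z=\frac1{N_T}\sum_{j=1}^{N_T}x_T^j. \tag{9}$$

The statement in [1] allows $\beta_M=0$, although the text before it asks for a nonzero drift. Section 4 shows that the case $\beta_M=0$ can fail, so we assume $\beta_M>0$.

We also make explicit two conditions that the proof in [1] uses. The margins must not be needlessly large, and the samples must lie in or near $\hat{\mathcal X}$. Samples farther than $\delta$ from $\hat{\mathcal X}$ can be discarded without affecting the density. Finally, $\hat{\mathcal X}$ is necessarily bounded if finitely many samples have density $\delta$. The following theorem shows that feasibility then reduces to continuity.

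**Theorem 2.** *Let Assumption 1 hold, and let $\hat{\mathcal X}$ be bounded and contain $x_\infty$. Let $P$ satisfy (8) with $\beta_M>0$. Fix $\lambda$ with $P\preceq\lambda I$, and fix $\beta\in[0,\beta_M)$. Then there is an $\eta>0$ with the following property. Suppose that $\delta\le\eta$, every sample is within $\delta$ of $\hat{\mathcal X}$, and $\|x_T^j-x_\infty\|\le\eta$ for all $j$. Then the center (9) lies in $\hat{\mathcal X}$, and $(P,\lambda)$ satisfies (4) with this center and $\epsilon_k=\epsilon(x_k)$.*

**Proof.** The function

$$F(x,z,\delta)=\langle P,\psi(x)\rangle+\lambda\epsilon(x)-\gamma\rho^2$$

is jointly continuous. By (8), $F\le-\beta_M<-\beta$ on the compact set $\hat{\mathcal X}\times\{x_\infty\}\times\{0\}$. Hence there is an $\eta>0$ such that $F<-\beta$ whenever $\mathrm{dist}(x,\hat{\mathcal X})$, $\|z-x_\infty\|$ and $\delta$ are all at most $\eta$. The average (9) is within $\eta$ of $x_\infty$, so taking $x=x_k$ gives (4a). Condition (4b) holds by hypothesis.

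At $x=x_\infty$, condition (8) reads $\beta_M\le\gamma\big(1-c^\top\phi(x_\infty)\big)^2$. Thus $c^\top\phi(x_\infty)<1$, and decreasing $\eta$ if necessary ensures $z\in\hat{\mathcal X}$. $\blacksquare$

If the samples also have density $\delta$, Theorem 1 applies to the estimated center (9), so the resulting set is admissible and PI.

## 4 Illustrative example

To illustrate the limits of both theorems, consider the scalar system

$$x^+=r-L\max\{x-r,0\},\qquad L>0.$$

It is input-to-state stable and reaches any constant command in two steps. Take $\bar r=0$, $g(x)=\phi(x)=|x|$ and $c=1$. Then $x_\infty=0$, $L_f=L$, $L_\phi=1$ and $\hat{\mathcal X}=\mathcal X=[-1,1]$.

**Size of the margin:** The single pair $x_1=x_1^+=0$ has density $\delta=1$. Choose $z=0$, $\beta=0$ and $\gamma=P=\lambda=1$, so that $\mathcal O=[-1,1]$. With $\epsilon_1=\epsilon(x_1)=L^2$, condition (4a) reads $L\le1$. Since $f(1)=-L$, this is exactly the condition for $\mathcal O$ to be PI. If the margin were multiplied by some $\theta\in(0,1)$, then $L=\theta^{-1/2}$ would pass the test although $\mathcal O$ is not PI. Thus the margin in Theorem 1 cannot be reduced by a universal factor.

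**Zero drift:** Let $L\le1$ and $\gamma=0$. Then $P=1$ satisfies (8) with $\beta_M=0$. However, (4) is infeasible for every center, every $\beta\ge0$ and every data-set of density $\delta>0$.

To see this, suppose that (4) holds, and define $p,a,b,d$ as in the proof of Theorem 1 for a sample within $\delta$ of $0$. Since $\lambda\ge1$, we have $d>0$. The first two inequalities of (7) give

$$0<(b+Ld)^2\le a^2-2ad<(a-d)^2.$$

Hence $a>2d$ and $b+Ld<a-d$. Lipschitz continuity now gives the contradiction

$$p(0)=p(f(0))\le b+Ld<a-d\le p(0).$$

This is consistent with the infeasibility at $\gamma=0$ reported in the numerical study of [1].

## 5 Conclusion

The invariance theorem of [1] follows, with its original margin, from the scalar chain (7). The argument needs no model-based program and applies to any center in $\hat{\mathcal X}$. When the model-based drift is positive, compactness gives feasibility for sufficiently dense and settled data near $\hat{\mathcal X}$.
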